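# A Second-Moment Proof of the Bahadur Representation for the Discrepancy of a Smooth Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Ghouch, Genton and Bouezmarni gave a root-$n$ Bahadur representation for a local polynomial estimator of the $L^2$-distance between a regression function and a parametric family, based on stationary strongly mixing data. We give a short proof that uses mixing only through the classical covariance inequality. It needs no uniform convergence rates and no inequality for $U$-statistics. The original statement omits a smoothness condition on the model, and we show by an example that it is false as printed. We prove it under the original assumptions, several of them weakened, together with either of two conditions. One is that the model has $p+1$ bounded derivatives in the covariate, $p$ being the polynomial degree, uniformly near the best parameter. The other, which the original proof uses tacitly, is that this holds at the best parameter and that least squares is root-$n$ consistent.

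KEY WORDS: Bahadur representation; Covariance inequality; Model misspecification; Multivariate local polynomial smoothing; Strong mixing sequences.

**Short title:** Discrepancy via Second Moments

## 1 Introduction

A parametric regression model is seldom exactly right, so it is useful to estimate how far it is from the truth. The $L^2$-distance to the regression function underlies the test of Härdle and Mammen (1993), and Doksum and Samarov (1995) studied one-step kernel estimators of related functionals for independent data. El Ghouch, Genton and Bouezmarni (2010), henceforth EGB, estimated this distance by local polynomial smoothing of residuals. Their Theorem 1 says that, for strongly mixing data, the estimator equals a bandwidth-free sample mean up to $o_p(n^{-1/2})$.

The difficulty is that the smoother is evaluated at the same dependent observations from which it was built. The proof of EGB, the only one we know, expands the smoother by means of the uniform rates of Masry (1996). It bounds the resulting terms with an inequality of Doukhan and Louhichi (1999) and a bound of Gao and King (2006) for degenerate $U$-statistics. A separate expansion of the derivative of the statistic deals with the estimated parameter. Other ways of handling reused data exist. Chen et al. (2022) rely on stability under the replacement of one observation. Cao and Leung (2025) extend this to neighbourhoods of observations, for bounded scores and under absolute regularity, which is stronger than strong mixing. Dehling and Wendler (2010) treat $U$-statistics with a fixed kernel under strong mixing, through the discretization and coupling of Bradley (1983).

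Our proof borrows the ideas of discarding neighbours and of discretizing, but needs no coupling. We first write the estimator as a difference of two residual sums of squares, a form familiar from Doksum and Samarov (1995). We then round the evaluation point $X_i$ to a grid, and split each kernel average into a past part, a future part and $o(n^{1/2})$ terms near time $i$. The near terms are negligible in absolute value. Each of the other two parts lies on one side of time $i$, so the covariance inequality applies to it, one grid point at a time. Everything then follows from the variance of a kernel average at a fixed point.

The theorem needs one correction. EGB assume only that the model is continuous in the covariate, and their conclusion fails for the model $\theta+|x|$ (Proposition 1). We therefore add a condition, (S) below. One of its two alternatives is what their proof uses without stating it, so we recover the result in the full generality of their argument. The other requires no rate for the parameter estimator. All our references and comments concern the manuscript of September 27, 2010; we have not checked the hypotheses of later versions.

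Section 2 describes the estimator and the identity on which the proof rests. Section 3 states the results, and Section 4 applies them to the inadequacy index of EGB. All proofs are in the Appendix.

## 2 Estimation Procedure

### 2.1 Problem setting

Let $\{(X_i,Y_i)\}$ be a strictly stationary sequence of copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, observed for $i=1,\dots,n$. Write $\mathcal F_i^j$ for the $\sigma$-field generated between times $i$ and $j$, and
$$\alpha(t)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_t^\infty\}.$$
Let $f$ be the density of $X$, $m(x)=\mathbb E(Y|X=x)$ and $\epsilon=Y-m(X)$. The model is $m_\theta=m(\theta,\cdot)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. Put $\Delta_\theta=m-m_\theta$ and $Y(\theta)=Y-m_\theta(X)$.

### 2.2 The parameter of interest

Given a weight function $\varphi$, let
$$\langle a,b\rangle_n=n^{-1}\sum_{i=1}^na_ib_i\varphi^2(X_i),\qquad \|a\|_n^2=\langle a,a\rangle_n .$$
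A function $g$ is identified here with the vector $(g(X_i))_i$. Define
$$T(\theta)=\mathbb E[\Delta_\theta^2(X)\varphi^2(X)],\qquad S_n^2(\theta)=\|Y(\theta)\|_n^2,\qquad S^2(\theta)=\mathbb ES_n^2(\theta).$$
Let $\theta^*$ minimize $T$ and let $\hat\theta$ minimize $S_n^2$. Since $S^2-T$ is constant, $\theta^*$ also minimizes $S^2$. The target is $T(\theta^*)$.

### 2.3 The local polynomial smoother

Let $\gamma(z)$ be the vector of monomials of degree at most $p$ in $z\in\mathbb R^d$, with first entry $1$, and let $e=(1,0,\dots,0)^T$. For a kernel $K$ and a bandwidth $h=h_n$, put $z_j=(X_j-x)/h$ and
$$\mathbf Q_n(x)=\frac1{nh^d}\sum_{j=1}^n\gamma(z_j)\gamma(z_j)^TK(z_j),\qquad w_j(x)=\frac1{nh^d}\,e^T\mathbf Q_n^{-1}(x)\gamma(z_j)K(z_j),$$
with $w_j(x)=0$ if $\mathbf Q_n(x)$ is singular. The smoother is $Wa(x)=\sum_jw_j(x)a_j$. Where $\mathbf Q_n$ is invertible, it reproduces polynomials of degree at most $p$.

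### 2.4 The estimator of $T(\theta^*)$

With $\hat\Delta_\theta=WY(\theta)$, the statistic of EGB and its proposed linear approximation are
$$T_n(\theta)=2\langle Y(\theta),\hat\Delta_\theta\rangle_n-\|\hat\Delta_\theta\|_n^2,\qquad L_n(\theta)=2\langle Y(\theta),\Delta_\theta\rangle_n-\|\Delta_\theta\|_n^2 .$$
The smoothing error is
$$G_\theta=\hat\Delta_\theta-\Delta_\theta=W\epsilon+(W\Delta_\theta-\Delta_\theta).$$
Completing the squares gives $T_n(\theta)=S_n^2(\theta)-\|\epsilon-G_\theta\|_n^2$ and $L_n(\theta)=S_n^2(\theta)-\|\epsilon\|_n^2$. Hence
$$T_n(\hat\theta)-L_n(\theta^*)=\big[S_n^2(\hat\theta)-S_n^2(\theta^*)\big]+2\langle\epsilon,G_{\hat\theta}\rangle_n-\|G_{\hat\theta}\|_n^2.\tag{1}$$

## 3 Main Results

For a function $g$ on the set $U$ below, let $\|g\|_{(p+1)}$ be the largest supremum over $U$ of the absolute value of a partial derivative of order $0,\dots,p+1$. It is infinite unless $g\in C^{p+1}(U)$.

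ASSUMPTIONS (B)

**(B1)** $\varphi$ vanishes outside a compact set $D$. There is a bounded open set $U\supset D$ on which $f\ge L>0$, and $\|m\|_{(p+1)}<\infty$.

**(B2)** The conditional densities of $X_1$ given $Y_1$, and of $(X_1,X_{1+t})$ given $(Y_1,Y_{1+t})$ for $t\ge1$, exist and have a common bound.

**(B3)** For some $\nu>2$, the variables $Y$, $\varphi^2(X)$ and $\epsilon\varphi^2(X)$ are in $L^\nu$, and $\alpha(t)=O(t^{-\bar a})$ with $\bar a>\max\{2\nu/(\nu-2),\,2d+4\}$.

**(B4)** $K$ is nonnegative, Lipschitz, not identically zero, and vanishes outside $[-1,1]^d$.

**(B5)** $nh^{2d}\to\infty$ and $nh^{4(p+1)}\to0$.

**(B6)** $\hat\theta\to\theta^*$ in probability, and every $m_\theta$ is continuous on $\bar U$. For some closed ball $\Theta_0\subset\Theta$ centred at $\theta^*$, the derivative $\dot m_\theta(x)=\partial m(\theta,x)/\partial\theta$ is continuous on $\Theta_0\times\bar U$.

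These follow from Assumptions (A1)–(A7) and conditions (i)–(iii) of EGB, together with their standing assumption that $\hat\theta$ converges to an interior point $\theta^*$. We read stationarity, and a bound in (A4) that is common to all lags, as part of their setting. For (B3), note that their (A6) forces $\bar a>2d+7$. Their condition (iv), the special form of their bandwidth and their second derivatives in $\theta$ are not needed. Observe that (B5) implies $p+1>d/2$.

The added hypothesis is the following.

CONDITION (S). At least one of the following holds:

**(a)** $\sup_{\theta\in\Theta_0}\|m_\theta\|_{(p+1)}<\infty$;

**(b)** $\|m_{\theta^*}\|_{(p+1)}<\infty$ and $\hat\theta-\theta^*=O_p(n^{-1/2})$.

The proof of EGB uses both parts of (b). It takes the error in smoothing $m_{\theta^*}$ to be $O_p(h^{p+1})$, and it treats a remainder $o_p(\|\hat\theta-\theta^*\|)$ as $o_p(n^{-1/2})$.

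Our first lemma contains the main work. Let $\kappa$ be a Lipschitz function that vanishes outside $[-1,1]^d$, and let $u$ be measurable with $|u(x,y)|\le C(1+|y|)$ for $x\in U$. A *centred kernel average* is a function
$$V(x)=n^{-1}\sum_{j=1}^n[\psi_j(x)-\mathbb E\psi_j(x)],\qquad \psi_j(x)=h^{-d}\kappa\Big(\frac{X_j-x}h\Big)u(X_j,Y_j).$$
Put $\omega_i=(1+\varphi^2(X_i))(1+|Y_i|)\,I(X_i\in D)$.

LEMMA 1 *Under (B1)–(B5), a centred kernel average satisfies $\sup_D|V|=o_p(1)$. Moreover, for any uniformly bounded nonrandom measurable functions $c_n$,*
$$n^{-1}\sum_{i=1}^n\omega_iV^2(X_i)=o_p(n^{-1/2}),\qquad\langle\epsilon,c_nV\rangle_n=o_p(n^{-1/2}).\tag{2}$$

The next lemma transfers these bounds to the smoother.

LEMMA 2 *Under (B1)–(B5), for each bounded continuous function $g$ on $U$,*
$$\|W\epsilon\|_n^2,\qquad\langle\epsilon,W\epsilon\rangle_n,\qquad\langle\epsilon,Wg-g\rangle_n$$
*are $o_p(n^{-1/2})$. There is also a constant $C$ such that, with probability tending to one,*
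$$\sup_{x\in D}\sum_j|w_j(x)|\le C\quad\text{and}\quad\sup_D|Wv-v|\le Ch^{p+1}\|v\|_{(p+1)}\ \text{ for all }v.\tag{3}$$

Under (S)(b) nothing more is required. Under (S)(a) the following fact replaces the missing rate for $\hat\theta$. Its proof combines the series argument of Andrews (1991) with the Gaussian randomization familiar from the theorem of Sazonov (1958).

LEMMA 3 *Let $p+1>d/2$. Let $\Lambda_n$ be random finite signed measures, carried by a fixed compact subset of $U$, with $\Lambda_n(g)=O_p(1)$ for each bounded continuous $g$. If random functions $v_n$ satisfy $\|v_n\|_{(p+1)}\le C$ and $\sup_U|v_n|=o_p(1)$, then $\Lambda_n(v_n)=o_p(1)$.*

Inserting these lemmas in (1) gives the representation.

THEOREM 1 *Under Assumptions (B) and Condition (S),*
$$T_n(\hat\theta)=n^{-1}\sum_{i=1}^n\big[2Y_i(\theta^*)\Delta_{\theta^*}(X_i)-\Delta_{\theta^*}^2(X_i)\big]\varphi^2(X_i)+o_p(n^{-1/2}).$$

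Condition (S) cannot simply be deleted.

PROPOSITION 1 *There is an example with independent data that satisfies (A1)–(A7) and (i)–(iv) of EGB, has $\hat\theta-\theta^*=O_p(n^{-1/2})$, and in which $n^{1/2}[T_n(\hat\theta)-L_n(\theta^*)]\to-\infty$ in probability.*

## 4 The Inadequacy Index

Write $S^2=S^2(\theta^*)$ and suppose that $S^2>0$. EGB estimate the index $\zeta^2=T(\theta^*)/S^2$ by $\hat\zeta^2=T_n(\hat\theta)/S_n^2(\hat\theta)$. Put
$$\xi_i=\big[(1-\zeta^2)Y_i^2(\theta^*)-\epsilon_i^2\big]\varphi^2(X_i)/S^2,\qquad\delta_n=S_n^2(\theta^*)-S^2 .$$

COROLLARY 1 *Under Assumptions (B) and Condition (S),*
$$\hat\zeta^2-\zeta^2=n^{-1}\sum_{i=1}^n\xi_i+\frac{\zeta^2\delta_n^2}{S^2(S^2+\delta_n)}+o_p(n^{-1/2}).$$

Theorem 2 of EGB is this expansion without the middle term. Under (B) and (S), it therefore holds exactly when $\zeta^2\delta_n^2=o_p(n^{-1/2})$. Their proof takes $\delta_n=O_p(n^{-1/2})$ for granted. By (5) below, this is true if $\mathbb E|\epsilon\varphi(X)|^{2\nu}<\infty$.

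## 5 Appendix

We call a quantity *negligible* if it is $o_p(n^{-1/2})$. Constants $C$ do not depend on $n$, on time indices or on $x$. Distances are in the maximum norm, and $n$ is so large that the $3h$-neighbourhood of $D$ lies in a fixed compact subset of $U$. Put $r_n=1/(nh^d)$. By (B5), $r_n=o(n^{-1/2})$.

We use the covariance inequality of Ibragimov and Davydov (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If $A$ is $\mathcal F_{-\infty}^i$-measurable and $B$ is $\mathcal F_{i+t}^\infty$-measurable, then
$$|\mathrm{Cov}(A,B)|\le8\,\alpha(t)^{1-2/r}\|A\|_{L^r}\|B\|_{L^r},\qquad2<r\le\infty.\tag{4}$$
By (B3), $\alpha(t)^{1-2/\nu}\le Ct^{-2}$. Hence, for any function $F$,
$$\mathrm{Var}\Big(n^{-1}\sum_iF(X_i,Y_i)\Big)\le Cn^{-1}\|F(X,Y)\|_{L^\nu}^2.\tag{5}$$

### Proof of Lemma 1

For $J\subset\{1,\dots,n\}$, let $V_J$ be $V$ with its sum restricted to $J$, still divided by $n$. Put
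$$\chi_{j,a}(x)=h^{-d}(1+|Y_j|)\,I(|X_j-x|\le ah),$$
so that $|\psi_j|\le C\chi_{j,1}$ on $D$.

*Step 1: a fixed point.* This is the usual variance calculation, as in Masry (1996). Fix $x\in D$. Conditioning on the responses and using (B2) gives
$$\mathbb E|\psi_j|\le C,\qquad\mathbb E\psi_j^2\le Ch^{-d},\qquad\mathbb E|\psi_i\psi_j|\le C\quad(i\ne j).$$
Also $\|\psi_j\|_{L^\nu}\le Ch^{-d}$, so (4) bounds the covariance at lag $t$ by $Ch^{-2d}t^{-2}$. Therefore, for every $J$,
$$\mathbb EV_J^2(x)\le\frac Cn\Big(h^{-d}+\sum_{t\ge1}\min\{1,h^{-2d}t^{-2}\}\Big)\le Cr_n.\tag{6}$$
The same bounds hold with $\chi_{j,3}$ in place of $\psi_j$.

*Step 2: uniform consistency.* For fixed $\eta\in(0,1]$, the set $D$ contains an $\eta h$-net of $O(h^{-d})$ points. Since $h^{-d}r_n\to0$, (6) and Chebyshev's inequality show that the maximum of $|V|$ over the net is $o_p(1)$.

Apply the same argument to $\chi_{j,3}$ with $\eta=1$, and note that $\chi_{j,2}(x)\le\chi_{j,3}(x')$ when $|x-x'|\le h$. For a suitable constant $C_0$, the event
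$$\Omega_n=\Big\{\sup_{x\in D}n^{-1}\sum_j\chi_{j,2}(x)\le C_0\Big\}$$
then has probability tending to one. For $x,x'\in D$ with $|x-x'|\le h$, we have $|\psi_j(x)-\psi_j(x')|\le Ch^{-1}|x-x'|\chi_{j,2}(x)$. So, on $\Omega_n$, for all such $x,x'$ and all $J$,
$$|V_J(x)|\le C_1,\qquad|V_J(x)-V_J(x')|\le C|x-x'|/h,\tag{7}$$
where $C_1$ is a constant. Thus $\sup_D|V|\le C\eta+o_p(1)$ for every $\eta$, which proves the first claim.

*Step 3: past, future and remainder.* Fix $\lambda$ with $(d+2)/\bar a<\lambda<1/2$, and let $\ell=\lceil n^\lambda\rceil$. Then
$$\ell=o(n^{1/2}),\qquad n^{d+1}\alpha(\ell)=o(n^{-1}).$$
Partition $D$ into $O(n^d)$ measurable cells of diameter at most $1/n$, and choose one point in each. Let $\tilde x$ be the point chosen in the cell of $x$.

Let $V_i^-$ and $V_i^+$ be the functions $V_J$ for $J=\{j\le i-\ell\}$ and $J=\{j\ge i+\ell\}$, clipped to the range $[-C_1,C_1]$. They are bounded, they satisfy (6), and on $\Omega_n$ the clipping has no effect. For $X_i\in D$, define $R_i$ by
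$$V(X_i)=V_i^-(\tilde X_i)+V_i^+(\tilde X_i)+R_i .$$
On $\Omega_n$, (7) and $1/(nh)\le r_n$ give $|R_i|\le C$ and
$$|R_i|\le C\Big(r_n+\frac\ell n+\frac1n\sum_{|j-i|<\ell}\chi_{j,1}(X_i)\Big).$$

By (B1) and (B3), $\mathbb E\omega_i^2<\infty$ and $\int_D\varphi^2(x)\,dx\le\mathbb E\varphi^2(X)/L<\infty$. Hence $\mathbb E[\omega_i\chi_{j,1}(X_i)]$ is at most $Ch^{-d}$ for $j=i$. For $j\ne i$ it is at most $C$, as we see by conditioning on $(Y_i,Y_j)$ and using (B2). It follows that
$$\mathbb E\big[\omega_i|R_i|\,I(\Omega_n)\big]\le C(r_n+\ell/n)=o(n^{-1/2}).$$
Now $R_i^2\le C|R_i|$ on $\Omega_n$, and $|\epsilon_i|\varphi^2(X_i)\le C\omega_i$. So $R_i$ contributes negligibly to both sums in (2), and it suffices to prove (2) with $V_i^\pm(\tilde X_i)$ in place of $V(X_i)$.

Since $\mathbb E\omega_i^2<\infty$, we have $P(\max_i\omega_i>n^{1/2})\to0$. We may therefore also insert the factor $I_i=I(\omega_i\le n^{1/2})$ in the $i$th term. We treat $V_i^-$; the argument for $V_i^+$ is the same with time reversed.

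*Step 4: decoupling.* Let $Z$ be a function of $(X_i,Y_i)$ that vanishes when $X_i\notin D$. Let $H$ be an $\mathcal F_{-\infty}^{i-\ell}$-measurable random function on the chosen points, and put $\bar H(x)=\mathbb EH(x)$. Suppose that $\|Z\|_{L^\infty}\max_x\|H(x)\|_{L^\infty}\le Cn$. Write
$$ZH(\tilde X_i)=\sum_xZ\,I(\tilde X_i=x)\,H(x),$$
and apply (4) with $r=\infty$ to each of the $O(n^d)$ terms. The total error is $O(n^{d+1}\alpha(\ell))$, so
$$\mathbb E[ZH(\tilde X_i)]=\mathbb E[Z\bar H(\tilde X_i)]+o(n^{-1}),\tag{8}$$
uniformly in $i$, $Z$ and $H$.

Take $Z=I_i\omega_i^2$ and $H=(V_i^-)^2$. By (6),
$$\mathbb E\big[I_i\omega_i^2V_i^-(\tilde X_i)^2\big]\le Cr_n.\tag{9}$$
As $\omega_i\le\omega_i^2$, the first part of (2) follows by Markov's inequality.

*Step 5: the cross term.* Put $Z_i=\epsilon_i\varphi^2(X_i)c_n(X_i)$ and $A_i=I_iZ_iV_i^-(\tilde X_i)$. Since $|Z_i|\le C\omega_i$, (9) gives $\mathbb EA_i^2\le Cr_n$. Hence $|\mathbb EA_jA_i|\le Cr_n$ for all $i,j$.

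For $j\le i-\ell$, apply (8) with $Z=I_iZ_i$ and $H=A_jV_i^-$, both of which are bounded by $Cn^{1/2}$. The Cauchy–Schwarz inequality and (6) give $|\bar H|\le Cr_n$. Moreover $\mathbb E[Z_i\bar H(\tilde X_i)]=0$, because $\mathbb E(Z_i|X_i)=0$. Therefore
$$|\mathbb EA_jA_i|\le Cr_n\mathbb E[\omega_i(1-I_i)]+o(n^{-1})\le Cr_nn^{-1/2}\mathbb E\omega_i^2+o(n^{-1})=o(n^{-1}).$$
At most $2n\ell$ pairs have $|i-j|<\ell$, and $\ell r_n\to0$. So
$$\mathbb E\Big(n^{-1}\sum_iA_i\Big)^2\le C\ell r_n/n+o(n^{-1})=o(n^{-1}),$$
which proves the second part of (2). □

### Proof of Lemma 2

For $x\in D$,
$$\mathbf Q(x):=\mathbb E\mathbf Q_n(x)=\int\gamma(z)\gamma(z)^TK(z)f(x+hz)\,dz\ \succeq\ L\int\gamma\gamma^TK .$$
The last matrix is positive definite, since $K>0$ on an open set. The entries of $\mathbf Q_n-\mathbf Q$ are centred kernel averages. By Lemma 1, $\mathbf Q_n$ and $\mathbf Q_n^{-1}$ are therefore bounded on $D$ by a constant, with probability tending to one. On that event $\sum_j|w_j|\le Ce^T\mathbf Q_ne\le C$. Since $W$ reproduces polynomials and uses only points within distance $h$, Taylor's formula completes the proof of (3).

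Now let $u_j$ be either $\epsilon_j$ or $g(X_j)$, and put
$$\tau_n(x)=\frac1{nh^d}\sum_j\gamma(z_j)K(z_j)u_j,\qquad\beta=\mathbf Q^{-1}\mathbb E\tau_n,\qquad\bar u=e^T\beta .$$
The function $\beta$ is nonrandom and uniformly bounded. The vector
$$\mathbf V=\tau_n-\mathbf Q_n\beta=(\tau_n-\mathbb E\tau_n)-(\mathbf Q_n-\mathbf Q)\beta$$
thus consists of finite sums of centred kernel averages with bounded nonrandom coefficients. On the same event, uniformly on $D$,
$$Wu-\bar u=e^T\mathbf Q_n^{-1}\mathbf V=e^T\mathbf Q^{-1}\mathbf V+O\big(\|\mathbf Q_n-\mathbf Q\|^2+\|\mathbf V\|^2\big).$$
Apply (2) to the first expression for the norm, and to the second for the inner product. We find that
$$\|Wu-\bar u\|_n^2\quad\text{and}\quad\langle\epsilon,Wu-\bar u\rangle_n\quad\text{are negligible.}\tag{10}$$

For $u=\epsilon$ we have $\bar u=0$, which gives the first two claims. For $u=g$,
$$\bar g(x)-g(x)=e^T\mathbf Q^{-1}(x)\int\gamma(z)K(z)\,[g(x+hz)-g(x)]\,f(x+hz)\,dz\to0$$
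uniformly on $D$. So $\langle\epsilon,\bar g-g\rangle_n$ has mean zero and, by (5), variance $o(n^{-1})$. With (10), this gives the third claim. □

### Proof of Lemma 3

Multiply $v_n$ by a fixed smooth function with compact support in $U$ that equals one on the set carrying the $\Lambda_n$. Expand the product as $\sum_{k\ge1}v_{n,k}\phi_k$ in the real trigonometric basis of a cube containing $\bar U$, ordered by increasing frequency. The $\phi_k$ are uniformly bounded and have Lipschitz constants $O(k^{1/d})$. Parseval's identity gives
$$\sum_kk^{2(p+1)/d}v_{n,k}^2\le C,\qquad\sum_kv_{n,k}^2=o_p(1).$$
Fix $s$ with $1/2<s<(p+1)/d$. By Hölder's inequality, $\sum_kk^{2s}v_{n,k}^2=o_p(1)$. By the Cauchy–Schwarz inequality, the expansion converges uniformly and
$$\Lambda_n(v_n)^2\le o_p(1)\,\sigma_n^2,\qquad\sigma_n^2=\sum_kk^{-2s}\Lambda_n(\phi_k)^2 .$$

It remains to show that $\sigma_n=O_p(1)$. Let $\Gamma=\sum_kk^{-s}N_k\phi_k$, where the $N_k$ are independent standard normal variables, independent of the $\Lambda_n$. Since $s>1/2$, we have $\mathbb E[\Gamma(x)-\Gamma(y)]^2\le C|x-y|^\eta$ for some $\eta>0$. By Kolmogorov's criterion, a centred Gaussian field on a cube with this property has a continuous version, which we take.

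Given $\Lambda_n$, the variable $\Lambda_n(\Gamma)$ is $\mathcal N(0,\sigma_n^2)$. Therefore
$$P(|N_1|>1)\,P(\sigma_n>t)\le P(|\Lambda_n(\Gamma)|>t)\le\mathbb E\Big[\sup_nP\big(|\Lambda_n(\Gamma)|>t\,\big|\,\Gamma\big)\Big].$$
The right side tends to zero as $t\to\infty$, by the hypothesis on $\Lambda_n$ and dominated convergence. □

### Proof of Theorem 1

We work on the event $\hat\theta\in\Theta_0$, whose probability tends to one. Put $v_n=m_{\hat\theta}-m_{\theta^*}$ there, and $v_n=0$ elsewhere. Then
$$G_{\hat\theta}=G_{\theta^*}-(Wv_n-v_n).$$
By (S), $\|\Delta_{\theta^*}\|_{(p+1)}<\infty$, and by (B5), $h^{2(p+1)}=o(n^{-1/2})$. So Lemma 2 shows that $\|G_{\theta^*}\|_n^2$ and $\langle\epsilon,G_{\theta^*}\rangle_n$ are negligible. In view of (1), it remains to show the same for
$$\|Wv_n-v_n\|_n^2,\qquad\langle\epsilon,Wv_n-v_n\rangle_n,\qquad S_n^2(\theta^*)-S_n^2(\hat\theta)=2\langle Y(\theta^*),v_n\rangle_n-\|v_n\|_n^2.\tag{11}$$

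*Under (S)(a).* Both $v_n$ and $v_n^2$ satisfy the hypotheses of Lemma 3, by (B6). The first term in (11) is negligible by (3). The second is negligible by Lemmas 2 and 3, applied with $\Lambda_n(g)=n^{1/2}\langle\epsilon,Wg-g\rangle_n$.

For the third, let $P_n$ be the empirical law and $P$ the law of $(X,Y)$. Since $\hat\theta$ minimizes $S_n^2$ and $\theta^*$ minimizes $S^2(\cdot)$,
$$0\le S_n^2(\theta^*)-S_n^2(\hat\theta)\le2(P_n-P)\big[\varphi^2Y(\theta^*)v_n\big]-(P_n-P)\big[\varphi^2v_n^2\big].$$
For a fixed bounded $g$, both $(P_n-P)[\varphi^2Y(\theta^*)g]$ and $(P_n-P)[\varphi^2g]$ are $O_p(n^{-1/2})$ by (5). So Lemma 3 makes the right side negligible.

*Under (S)(b).* By (B6), uniformly on $U$,
$$v_n=(\hat\theta-\theta^*)^T\dot m_{\theta^*}+o_p(n^{-1/2}).$$
The function $\dot m_{\theta^*}$ is uniformly continuous, and $W$ is local and reproduces constants. The first bound in (3) therefore gives $\sup_D|Wv_n-v_n|=o_p(n^{-1/2})$, which settles the first two terms in (11).

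For the third, $\|v_n\|_n^2=O_p(n^{-1})$. Also $\langle Y(\theta^*),\dot m_{\theta^*}\rangle_n$ has mean $-\tfrac12\nabla T(\theta^*)=0$, so it is $o_p(1)$ by (5). Hence $\langle Y(\theta^*),v_n\rangle_n$ is negligible. □

### Proof of Proposition 1

Take $d=p=q=1$ and independent observations. Let $f$ be continuous, compactly supported and constant on $[-2,2]$ with a positive value. Let $Y$ be standard normal and independent of $X$, so that $m=0$. Put
$$\varphi=I_{[-1,1]},\qquad K(z)=\tfrac34(1-z^2)_+,\qquad h=(n^{-1}\ln n)^{1/7},\qquad m(\theta,x)=\theta+|x|,$$
with $\Theta=[-1,1]$. All the assumptions of EGB hold, with their $\delta$ and $\nu$ equal to $4$, and so do (B1)–(B6).

Here $\theta^*=-1/2$. With probability tending to one, $\hat\theta$ is the mean of $Y_i-|X_i|$ over $|X_i|\le1$. Hence $\hat\theta-\theta^*=O_p(n^{-1/2})$ and $S_n^2(\theta^*)-S_n^2(\hat\theta)=O_p(n^{-1})$. Since $W$ reproduces constants, $G_{\hat\theta}=G_{\theta^*}$ on $D$ with probability tending to one. With $g=\Delta_{\theta^*}=1/2-|x|$, identity (1), Lemma 2 and (10) give
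$$T_n(\hat\theta)-L_n(\theta^*)=-\big(\|\bar g-g\|_n+o_p(n^{-1/4})\big)^2+o_p(n^{-1/2}).$$

By symmetry $\mathbf Q$ is diagonal on $D$, so $\bar g(x)=\int g(x+hz)K(z)\,dz$. As $\int|z|K(z)\,dz=3/8$,
$$g(x)-\bar g(x)\ge3h/8-2|x|\ge h/8\qquad\text{for }|x|\le h/8 .$$
The number of $X_i$ in this interval is binomial with mean of order $nh\to\infty$. So, for some $c>0$, we have $\|\bar g-g\|_n^2\ge ch^3$ with probability tending to one. Finally, $n^{1/2}h^3\to\infty$. □

### Proof of Corollary 1

The ergodic theorem gives $\delta_n=o_p(1)$, and (5) gives $a_n:=L_n(\theta^*)-T(\theta^*)=O_p(n^{-1/2})$. By Theorem 1 and the negligibility of the third term in (11),
$$\hat\zeta^2-\zeta^2=\frac{a_n-\zeta^2\delta_n}{S^2+\delta_n}+o_p(n^{-1/2})=\frac{a_n-\zeta^2\delta_n}{S^2}+\frac{\zeta^2\delta_n^2-a_n\delta_n}{S^2(S^2+\delta_n)}+o_p(n^{-1/2}).$$
The first term on the right is $n^{-1}\sum_i\xi_i$, and $a_n\delta_n$ is negligible. □

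## References

Andrews, D. W. K. (1991). An empirical process central limit theorem for dependent non-identically distributed random variables. *J. Multivariate Anal. 38*, 187–203.

Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Math. J. 30*, 69–81.

Cao, J. and M. P. Leung (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Chen, Q., V. Syrgkanis, and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Dehling, H. and M. Wendler (2010). Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. *J. Multivariate Anal. 101*, 126–137.

Doksum, K. and A. Samarov (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist. 23*, 1443–1473.

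Doukhan, P. and S. Louhichi (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl. 84*, 313–342.

El Ghouch, A., M. G. Genton, and T. Bouezmarni (2010). Measuring the discrepancy of a parametric model via local polynomial smoothing. Manuscript, September 27, 2010. A revised version is ISBA Discussion Paper 2012/01, Université catholique de Louvain.

Gao, J. and M. King (2006). Estimation and model specification testing in nonparametric and semiparametric econometric models. MPRA paper, University Library of Munich.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Härdle, W. and E. Mammen (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist. 21*, 1926–1947.

Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. *J. Time Ser. Anal. 17*, 571–599.

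Sazonov, V. V. (1958). A remark on characteristic functionals. *Theory Probab. Appl. 3*, 188–192.
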